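\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Isoperimetry Hidden in Lipschitz Scores:\\ A Sharp Exponent Attained by Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard hypothesis in the theory of diffusion models is that the score is $L$-Lipschitz at every time of the forward process. It is usually presented as an alternative to isoperimetric assumptions. We prove that it implies one: every distribution satisfying it obeys a Poincar\'e inequality, with no condition on its tails or moments. We then determine how narrow a bottleneck the hypothesis permits, which is the Kannan--Lov\'asz--Simonovits question for this class. For every fixed $L>1$, the smallest boundary measure of a balanced cut, over isotropic distributions on $\R^d$ with $L$-Lipschitz scores, is
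\[
d^{-(L+1)/4+o(1)}.
\]
The exponent is attained by a mixture of $d$ centered spherical Gaussians whose variances all tend to $1$. For general data, the bound is governed by the Frobenius norm of the covariance. The main new tool is a version of Borell's lemma that does not need log-concavity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models~\cite{hja20,ssk21} generate samples by reversing a noising process. Many of their convergence guarantees~\cite{ccl22,cll23,ccl23} rest on two hypotheses about the data: the score is $L$-Lipschitz along the whole process, and the second moment is finite. A main attraction of these guarantees is that they assume no Poincar\'e or log-Sobolev inequality, so they appear to place no limit on multimodality.

Liang, Shi, Song and Zhou~\cite{lssz24} asked what the two hypotheses mean for concrete data. They studied Gaussian mixtures with unequal covariances, and bounded the Lipschitz constant independently of the number of components on regions where the density is bounded below. We study the converse question. If the Lipschitz hypothesis holds, how multimodal can the data be?

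For log-concave data, the analogous question is the Kannan--Lov\'asz--Simonovits (KLS) problem~\cite{kls95}: how small can the boundary of a set of mass $1/2$ be, when the covariance is the identity? There the answer is at worst inverse polylogarithmic in $d$~\cite{kl22,k23}. We show that for Lipschitz scores it is a power of $d$, and we find the power. The worst cases lie in the family studied in~\cite{lssz24}.

\paragraph{Our contribution:}
\begin{itemize}
\item Lipschitz scores alone imply Cheeger and Poincar\'e inequalities (Theorem~\ref{thm:main}, Corollary~\ref{cor:poincare}). In particular, the second moment hypothesis is redundant.
\item For isotropic data, every balanced cut has boundary measure at least $d^{-(L+1)/4-o(1)}$. The same bound holds for the ratio of boundary to mass for sets as small as $\exp(-d^{o(1)})$ (Theorem~\ref{thm:main}).
\item For every $L>1$, a finite Gaussian mixture attains this exponent (Theorem~\ref{thm:mixture}).
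\item For isotropic data, Langevin diffusion, which uses only the score at time zero, mixes from a warm start in time $d^{(L+1)/2+o(1)}$ (Corollary~\ref{cor:langevin}).
\end{itemize}

\paragraph{Other studies of isoperimetry under Lipschitz scores.}
The closest work is by He, Lei, Shao and Zhang~\cite{hlsz25}, who first connected this hypothesis to functional inequalities. For second moment $M$, they give a gradient-based sampler with $\mathrm{poly}(L,d)((Ld+M)/\epsilon^2)^{O(L+1)}$ queries. If in addition $\|X\|_2$ is $\lambda$-sub-Gaussian, they bound the Poincar\'e constant by $O(\lambda)^{2(L+1)}$. Their bounds are powers of a quantity at least of the order of the trace of the covariance, which is $d$ for isotropic data. We remove the tail assumption. For balanced cuts we also replace the trace by the Frobenius norm, which is $\sqrt d$, and prove that the resulting exponent is optimal. Table~\ref{tab} gives a summary.

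\begin{table}[!ht]
\centering
\begin{tabular}{llll}
Quantity & Bound & Further condition & Reference\\ \hline
Poincar\'e constant & $\le O(\lambda)^{2(L+1)}$, $\lambda^2\gtrsim d$ & sub-Gaussian norm & \cite{hlsz25}\\
Poincar\'e constant & $\le d^{L+1+o(1)}$ & none & Corollary~\ref{cor:poincare}\\
Warm-start mixing time & $\le d^{(L+1)/2+o(1)}$ & none & Corollary~\ref{cor:langevin}\\
Smallest balanced cut & $\ge d^{-(L+1)/4-o(1)}$ & none & Theorem~\ref{thm:main}\\
Smallest balanced cut & $\le d^{-(L+1)/4+o(1)}$ & an explicit mixture & Theorem~\ref{thm:mixture}
\end{tabular}
\caption{Bounds for isotropic data with $L$-Lipschitz scores, for fixed $L>1$ and fixed accuracy and warmness.}\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\noindent{\bf Smoothness assumptions for diffusion models.}
He and Zhang~\cite{hz25} showed that smoothness at time zero need not persist with a comparable constant along the forward process. Some analyses need the Lipschitz bound only with high probability~\cite{jl24,ccdr26}, and such bounds are effective for Gaussian mixtures with a common spherical covariance~\cite{lcw25}. Our results concern the uniform hypothesis. A Poincar\'e inequality for the data improves the dependence on score error~\cite{gmrr26}, which is one reason to know when it holds.

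\noindent{\bf The KLS problem.}
We use Eldan's stochastic localization~\cite{e13} and the variance conservation viewpoint of~\cite{ce22}. Lee and Vempala~\cite{lv17} obtained the bound $d^{-1/4}$ for log-concave measures by tracking the Frobenius norm of the localized covariance, and we borrow their potential function. Their argument relies on Borell's lemma~\cite{b74}, which we have to replace. For log-concave measures their exponent was later improved~\cite{c21,kl22,k23}. For Lipschitz scores, the Frobenius norm turns out to be the correct scale.

\noindent{\bf Transport along the heat flow.}
Upper bounds on the Hessian of the log-density make the Kim--Milman map~\cite{km12} Lipschitz. This yields functional inequalities when the bounds are integrable in time~\cite{ms23,bp24,s26}. A constant $L>0$ is not integrable. We therefore use the map only up to a finite noise level, and most of our work goes into proving isoperimetry at that level.

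\noindent{\bf Roadmap.}
Section~\ref{sec:iso} states the main theorems. Section~\ref{sec:background} sets up the posterior distributions used in the proofs. Section~\ref{sec:application} derives consequences. Section~\ref{sec:tools} lists the known results that we use, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Lipschitz Scores and Isoperimetry}\label{sec:iso}

{\bf Notations.}
We write $\|x\|_2$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. We identify a distribution with its density, and call it isotropic if its covariance is $I$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants, while $C_L$ depends only on $L$. Their values may change between occurrences.

The forward process is the Ornstein--Uhlenbeck process: $p_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $X\sim p_0$ and $Z\sim\mathcal N(0,I)$ are independent.

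\begin{definition}
The distribution $p_0$ has \emph{$L$-Lipschitz scores} if $\nabla\log p_t$ is $L$-Lipschitz on $\R^d$ for every $t\ge0$.
\end{definition}

Our isoperimetric inequality needs only one side of this condition.

\begin{assumption}\label{ass}
The density $p_0$ is positive, and for some $L\ge0$ we have $\nabla^2\log p_t(x)\preceq LI$ for all $t>0$ and $x\in\R^d$. We write $K:=L+1$.
\end{assumption}

\begin{definition}
For a probability measure $\nu$ and a Borel set $S$ with $\epsilon$-neighborhood $S_\epsilon$, the boundary measure and the Cheeger constant are
\[
\nu^+(S):=\liminf_{\epsilon\downarrow0}\frac{\nu(S_\epsilon)-\nu(S)}{\epsilon},\qquad
h(\nu):=\inf_{0<\nu(S)<1}\frac{\nu^+(S)}{\min\{\nu(S),1-\nu(S)\}}.
\]
The Poincar\'e constant $C_{\rm P}(\nu)$ is the least number with $\Var_\nu[f]\le C_{\rm P}(\nu)\E_\nu\|\nabla f\|_2^2$ for all locally Lipschitz $f\in L^2(\nu)$.
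\end{definition}

\noindent{\bf Main properties.}
Our first theorem bounds the boundary measure of every set.

\begin{theorem}[Isoperimetry]\label{thm:main}
Under Assumption~\ref{ass}, $p_0$ has a finite covariance matrix $\Sigma$. Let
\[
F:=1+\|\Sigma\|_F,\qquad D:=1+d\|\Sigma\|.
\]
For every Borel set $S$ with $P:=\min\{p_0(S),1-p_0(S)\}>0$,
\[
p_0^+(S)\ \ge\ P\cdot R^{-(L+1)/2}\cdot\exp\bigl(-C_L\sqrt{\log(2dR)}\bigr),
\qquad R:=\min\{F\log(e/P),\,D\}.
\]
\end{theorem}

The second shows that its exponent cannot be improved, even under the two-sided condition.

\begin{theorem}[Gaussian mixtures attain the exponent]\label{thm:mixture}
Fix $L>1$ and $\eta>0$. For all sufficiently large $d$ there is an isotropic mixture
\[
p_0=\sum_{i=1}^d\alpha_i\,\mathcal N(0,v_iI),\qquad |v_i-1|\le\frac1{\log d},
\]
with $L$-Lipschitz scores, for which the ball $S=\{\|x\|_2\le\sqrt d\}$ satisfies
\[
\tfrac13\le p_0(S)\le\tfrac23,\qquad p_0^+(S)\le d^{-(L+1)/4+\eta}.
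\]
Moreover, $C_{\rm P}(p_0)\ge d^{1-\eta}$.
\end{theorem}

The key to Theorem~\ref{thm:main} is the following substitute for Borell's lemma.

\begin{lemma}[Informal version of Lemma~\ref{lem:borell}]\label{lem:borell:informal}
Under Assumption~\ref{ass}, consider the posterior of $X$ given any observation with noise variance $s$. A linear functional with posterior variance at most $\sigma^2$ has exponential tails at scale $\sigma\exp(C\sqrt{K\log(e+Ks/\sigma^2)})$.
\end{lemma}

The proof of Theorem~\ref{thm:main} has three further steps. At noise variance about $D$, the noisy density is log-concave on a central ball and decays radially outside it, which gives isoperimetry for all sets (Appendix~\ref{app:large}). Lemma~\ref{lem:borell:informal} and the Lee--Vempala potential then lower the noise variance to about $F\log(e/P)$ (Appendix~\ref{app:moderate}). Finally, the heat flow map removes the remaining noise (Appendix~\ref{app:together}).

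\section{Diffusion Model and Posterior Distributions}\label{sec:background}

It is convenient to add noise without rescaling. Let $Y_s:=X+\sqrt s\,Z$, with density $q_s$. Then $p_t$ is the law of $Y_s/\sqrt{1+s}$ for $s=e^{2t}-1$.

\begin{definition}[Tilts]\label{def:tilt}
For $\tau>0$ and $\theta\in\R^d$, let
\[
\psi_\tau(\theta):=\log\int e^{\langle\theta,x\rangle-\tau\|x\|_2^2/2}p_0(x)\,\d x,\qquad
\pi_{\tau,\theta}(x):=e^{\langle\theta,x\rangle-\tau\|x\|_2^2/2-\psi_\tau(\theta)}p_0(x).
\]
The mean and covariance of $\pi_{\tau,\theta}$ are $m_{\tau,\theta}=\nabla\psi_\tau(\theta)$ and $A_{\tau,\theta}=\nabla^2\psi_\tau(\theta)$. For a $d\times d$ matrix $A$ we write $\wh A:=A+I/d$.
\end{definition}

For $\tau=1/s$, the law of $X$ given $Y_s=y$ is $\pi_{\tau,\tau y}$, and $q_s(y)$ is proportional to $\exp(\psi_\tau(\tau y)-\tau\|y\|_2^2/2)$. Differentiation gives Tweedie's formulas
\begin{align}\label{eq:tweedie}
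\nabla\log q_s(y)=\tau(m_{\tau,\tau y}-y),\qquad \nabla^2\log q_s(y)=\tau^2A_{\tau,\tau y}-\tau I.
\end{align}

\section{Main Result for Application}\label{sec:application}

\subsection{The KLS problem for Lipschitz scores}

For isotropic data $F=1+\sqrt d$, so Theorems~\ref{thm:main} and~\ref{thm:mixture} match.

\begin{corollary}\label{cor:kls}
Fix $L>1$. The infimum of $p_0^+(S)$, over isotropic $p_0$ on $\R^d$ with $L$-Lipschitz scores and sets with $p_0(S)\in[1/3,2/3]$, equals $d^{-(L+1)/4+o(1)}$. The same is true if $p_0$ is restricted to finite Gaussian mixtures.
\end{corollary}

\begin{remark}
This covers every possible Lipschitz constant except the endpoint $L=1$. Indeed, the Cram\'er--Rao inequality gives $\E_{p_t}[-\nabla^2\log p_t]\succeq\Cov(p_t)^{-1}$, and $\Cov(p_t)\to I$. So no distribution has $L$-Lipschitz scores with $L<1$.
\end{remark}

\subsection{Poincar\'e inequality}

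Since $R\le D$ for all sets, Theorem~\ref{thm:main} bounds the Cheeger constant. Fact~\ref{fac:cheeger} then gives the following.

\begin{corollary}\label{cor:poincare}
Under Assumption~\ref{ass}, $p_0$ has exponential tails, and
\[
C_{\rm P}(p_0)\le D^{L+1}\exp\bigl(C_L\sqrt{\log(2dD)}\bigr).
\]
\end{corollary}

This does not remove the advantage of diffusion samplers. Their guarantees are polynomial in $L$, while Theorem~\ref{thm:mixture} shows that $L$ must appear in the exponent of the isoperimetric bound.

\subsection{Langevin diffusion}

\begin{corollary}\label{cor:langevin}
Let $p_0$ have $L$-Lipschitz scores, and let $\nu_T$ be the law of the diffusion $\d x_T=\nabla\log p_0(x_T)\,\d T+\sqrt2\,\d w_T$. Suppose that $\nu_0\le Wp_0$. For $\epsilon\in(0,1/2)$ put $R:=F\log(4eW^2/\epsilon^2)$. Then $\mathrm{TV}(\nu_T,p_0)\le\epsilon$ whenever
\[
T\ge R^{L+1}\exp\bigl(C_L\sqrt{\log(2dR)}\bigr)\log(W/\epsilon^2).
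\]
\end{corollary}

The proof is in Appendix~\ref{app:application}.

\section{Tools From Previous Work}\label{sec:tools}

\begin{fact}[Co-area and Cheeger inequalities; see~\cite{bh97,m09}]\label{fac:cheeger}
Let $\nu$ be a probability density on $\R^d$.
\begin{itemize}
\item Locally Lipschitz $f$ satisfy $\E_\nu\|\nabla f\|_2\ge\int\nu^+(\{f>y\})\,\d y$.
\item $h(\nu)$ is the largest $h$ with $h\inf_a\E_\nu|f-a|\le\E_\nu\|\nabla f\|_2$ for all bounded Lipschitz $f$.
\item $C_{\rm P}(\nu)\le4/h(\nu)^2$.
\item A $1$-Lipschitz function exceeds its median by more than $y\ge0$ with probability at most $e^{-h(\nu)y}$.
\end{itemize}
\end{fact}

\begin{fact}[Gaussian isoperimetry~\cite{bl96}]\label{fac:gauss}
If $\nu\propto e^{-V}$ on a convex set on which $\nabla^2V\succeq aI$, with $a>0$, then $h(\nu)\ge\sqrt a/2$.
\end{fact}

\begin{fact}[Stochastic localization~\cite{e13,lv17,em22}]\label{fac:sl}
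Fix $\tau_0>0$ and $\theta_{\tau_0}$. Let $X\sim\pi_{\tau_0,\theta_{\tau_0}}$, and let $\theta_\tau$ be $\theta_{\tau_0}+(\tau-\tau_0)X$ plus an independent standard Brownian motion started from $0$ at time $\tau_0$. Given this process up to time $\tau$, the law of $X$ is $\pi_{\tau,\theta_\tau}$. Write $\E_\tau,m_\tau,A_\tau$ for its expectation, mean and covariance, and $\bar X:=X-m_\tau$. There is a standard Brownian motion $w$ in the filtration of $\theta$ such that, for every $g$ of at most exponential growth,
\[
\d\,\E_\tau[g]=\langle\E_\tau[g\bar X],\d w_\tau\rangle,\qquad
\d m_\tau=A_\tau\,\d w_\tau,\qquad
\d A_\tau=\E_\tau[\bar X\bar X^\top\langle\bar X,\d w_\tau\rangle]-A_\tau^2\,\d\tau.
\]
\end{fact}

\begin{fact}[{\cite[Theorem 2.1.5]{n04}}]\label{fac:smooth}
If $0\preceq\nabla^2\psi\preceq\beta I$ on $\R^d$, then
\[
\frac1{2\beta}\|\nabla\psi(y)-\nabla\psi(x)\|_2^2\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\frac\beta2\|y-x\|_2^2.
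\]
\end{fact}

\section{Conclusion}\label{sec:conclusion}

A uniform Lipschitz bound on the scores is an isoperimetric assumption. For isotropic data it permits balanced cuts as thin as $d^{-(L+1)/4}$ and no thinner, up to subpolynomial factors. Gaussian mixtures reach this limit without any separation between their means, through a small spread in their variances.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.}
\begin{itemize}
\item Section~\ref{app:limit} states what remains open, and Section~\ref{app:prelim} gives two preliminary lemmas.
\item Section~\ref{app:tails} proves the substitute for Borell's lemma.
\item Sections~\ref{app:large} and~\ref{app:moderate} prove isoperimetry at large and moderate noise.
\item Section~\ref{app:together} proves Theorem~\ref{thm:main}.
\item Sections~\ref{app:mixture} and~\ref{app:application} prove Theorem~\ref{thm:mixture} and Corollary~\ref{cor:langevin}.
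\end{itemize}
Assumption~\ref{ass} is in force in Sections~\ref{app:prelim}--\ref{app:together}.

\section{Limitations}\label{app:limit}

Our bounds match for balanced cuts and fixed $L>1$. For the Cheeger constant of isotropic data, which also accounts for extremely small sets, the worst-case exponent lies between $(L+1)/4$ and $(L+1)/2$. We do not determine it, or the optimal exponent of the Poincar\'e constant. Under the one-sided Assumption~\ref{ass} with $0<L<1$, we do not know whether a subpolynomial bound holds, as it does for $L=0$.

\section{Preliminary}\label{app:prelim}

\begin{lemma}\label{lem:cov}
For all $s,\tau>0$ and all $\theta$,
\[
-\frac1sI\preceq\nabla^2\log q_s\preceq\frac L{1+s}I,\qquad A_{\tau,\theta}\preceq\frac K\tau I.
\]
\end{lemma}

\begin{proof}
The upper bound on the Hessian is Assumption~\ref{ass} after rescaling by $\sqrt{1+s}$. The lower bound follows from Eq.~\eqref{eq:tweedie}. The same equation gives $A_{1/s,\theta}\preceq(s+Ls^2/(1+s))I\preceq KsI$.
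\end{proof}

The next lemma is the argument of~\cite{km12}, stopped at a finite time.

\begin{lemma}[Removing the noise]\label{lem:flow}
For every $s>0$ and Borel set $S$, there is a Borel set $S'$ with $q_s(S')=p_0(S)$ and $p_0^+(S)\ge(1+s)^{-L/2}q_s^+(S')$. In particular, $h(p_0)\ge(1+s)^{-L/2}h(q_s)$.
\end{lemma}

\begin{proof}
For $r\in[\epsilon,s]$, the field $-\frac12\nabla\log q_r$ is uniformly Lipschitz by Lemma~\ref{lem:cov}. The heat equation is the continuity equation of this field. Hence its backward flow $\Phi_\epsilon$, from time $s$ to time $\epsilon$, pushes $q_s$ to $q_\epsilon$. Two trajectories satisfy
\[
-\frac{\d}{\d r}\|y-y'\|_2^2=\langle y-y',\nabla\log q_r(y)-\nabla\log q_r(y')\rangle\le\frac L{1+r}\|y-y'\|_2^2,
\]
so $\Phi_\epsilon$ is $\ell$-Lipschitz with $\ell=(1+s)^{L/2}$.

Since $q_\epsilon\to p_0$ weakly, the points $\Phi_\epsilon(0)$ stay bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges to an $\ell$-Lipschitz map $\Phi$ that pushes $q_s$ to $p_0$. Take $S'=\Phi^{-1}(S)$ and use $S'_\delta\subseteq\Phi^{-1}(S_{\ell\delta})$.
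\end{proof}

\section{Tails of Linear Functionals}\label{app:tails}

The idea is as follows. If a variable has a tail much longer than its standard deviation, its log-Laplace transform rises from $1$ to $2$ within a narrow window of the Laplace parameter. Under localization, a narrow window can only move slowly. On the other hand, Lemma~\ref{lem:cov} forces it to have moved far by the time the posterior is concentrated.

\subsection{Width of the window}

\begin{lemma}\label{lem:window}
If the following conditions hold
\begin{itemize}
\item $\xi$ has mean $0$, variance $v>0$, and finite $G(\lambda):=\log\E[e^{\lambda\xi}]$ for all $\lambda$.
\item $\lambda_1>0$ and $a:=\log(1/(\lambda_1^2v))$.
\end{itemize}
Then
\[
\int_0^{\lambda_1}\mathbf 1\{1\le G(\lambda)\le2\}\,\frac{\d\lambda}\lambda\le\frac1{\max\{1,a/e^2\}}.
\]
\end{lemma}

\begin{proof}
Since $G$ increases on $[0,\infty)$, it suffices to show that $\lambda G'(\lambda)\ge\max\{1,a/e^2\}$ whenever $\lambda\le\lambda_1$ and $1\le G(\lambda)\le2$. Convexity gives $\lambda G'(\lambda)\ge G(\lambda)\ge1$.

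Suppose that $a>0$, and put $y=\lambda\xi$. On the event $y\le a$ we have $e^y-1-y\le e^ay^2/2$, and $\E[e^ay^2/2]\le1/2$. Since $\E[e^y-1-y]\ge e-1$, we get $\E[(e^y-1)\mathbf 1\{y>a\}]\ge1$. Therefore
\[
\lambda G'(\lambda)=e^{-G(\lambda)}\E[y(e^y-1)]\ge e^{-2}a,
\]
where the first step uses $\E[y]=0$, and the second uses $G(\lambda)\le2$ and $y(e^y-1)\ge0$.
\end{proof}

\subsection{Borell's lemma without log-concavity}

\begin{lemma}[Formal version of Lemma~\ref{lem:borell:informal}]\label{lem:borell}
There is an absolute constant $C_0\ge1$ such that, if the following conditions hold
\begin{itemize}
\item $\tau_0>0$, $\theta\in\R^d$, and $u$ is a unit vector.
\item $\sigma^2\ge u^\top A_{\tau_0,\theta}u$ and $b:=\sqrt{K\log(e+K/(\tau_0\sigma^2))}$.
\end{itemize}
Then, for $0\le\lambda\le e^{-C_0b}/\sigma$,
\[
\E_{\pi_{\tau_0,\theta}}\bigl[e^{\lambda\langle u,X-m_{\tau_0,\theta}\rangle}\bigr]\le e^2.
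\]
\end{lemma}

\begin{proof}
Run the process of Fact~\ref{fac:sl} from $\pi_{\tau_0,\theta}$. Define
\begin{align*}
G_\tau(\lambda)&:=\log\E_\tau[e^{\lambda\langle u,\bar X\rangle}]=\psi_\tau(\theta_\tau+\lambda u)-\psi_\tau(\theta_\tau)-\lambda\langle u,m_\tau\rangle,\\
\Delta_\tau(\lambda)&:=\nabla\psi_\tau(\theta_\tau+\lambda u)-\nabla\psi_\tau(\theta_\tau),\qquad v_\tau:=u^\top A_\tau u.
\end{align*}
Lemma~\ref{lem:cov} and Fact~\ref{fac:smooth} give
\begin{align}\label{eq:three}
\|\Delta_\tau\|_2^2\le\frac{2K}\tau G_\tau,\qquad G_\tau(\lambda)\le\frac{K\lambda^2}{2\tau},\qquad\|A_\tau u\|_2^2\le\frac K\tau v_\tau.
\end{align}
Put $\lambda_1:=e^{-b}/\sigma$ and $\tau_1:=K\lambda_1^2$. For $\tau\ge\tau_1$ and $\lambda\le\lambda_1$ we have $G_\tau(\lambda)\le1/2$. So we may assume that $\tau_0<\tau_1$.

By Fact~\ref{fac:sl}, the process $M_\tau=\E_\tau[e^{\lambda\langle u,X\rangle}]$ satisfies $\d M_\tau=M_\tau\langle\Delta_\tau,\d w_\tau\rangle$. It\^o's formula gives
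\[
\d G_\tau=\langle\Delta_\tau-\lambda A_\tau u,\d w_\tau\rangle-\tfrac12\|\Delta_\tau\|_2^2\,\d\tau.
\]
Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Its derivatives vanish outside $[1,2]$. By Eq.~\eqref{eq:three}, the drift of $\phi(G_\tau(\lambda))$ has absolute value at most
\[
\frac{CK}\tau\bigl(\mathbf 1\{1\le G_\tau(\lambda)\le2\}+\lambda^2v_\tau\bigr),
\]
and its stochastic integrand is bounded on $[\tau_0,\tau_1]$. Also $\phi(G_{\tau_1}(\lambda))=0$ for $\lambda\le\lambda_1$. Taking expectations and integrating over $\lambda$, we obtain
\begin{align}\label{eq:potential}
\int_0^{\lambda_1}\phi(G_{\tau_0}(\lambda))\frac{\d\lambda}\lambda
\lesssim K\int_{\tau_0}^{\tau_1}\E\Bigl[\int_0^{\lambda_1}\mathbf 1\{1\le G_\tau(\lambda)\le2\}\frac{\d\lambda}\lambda+\lambda_1^2v_\tau\Bigr]\frac{\d\tau}\tau.
\end{align}

The law of total variance gives $\E[v_\tau]\le\sigma^2$, so $\E[\lambda_1^2v_\tau]\le e^{-2b}$. By Markov's inequality, $\lambda_1^2v_\tau\le e^{-b}$ except with probability $e^{-b}$. By Lemma~\ref{lem:window}, the expectation in Eq.~\eqref{eq:potential} is at most $e^2/b+e^{-b}+e^{-2b}\lesssim1/b$. Since $K\log(\tau_1/\tau_0)\le b^2$, the left side of Eq.~\eqref{eq:potential} is at most $Cb$.

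If $G_{\tau_0}(\lambda)>2$ for some $\lambda\le\lambda_1$, then the left side is at least $\log(\lambda_1/\lambda)$, because $G_{\tau_0}$ is increasing. Thus $\lambda\ge e^{-Cb}\lambda_1$. Take $C_0=C+2$.
\end{proof}

Define the decreasing function
\[
\rho(\tau):=\exp\bigl(C_0\sqrt{K\log(e+Kd/\tau)}\bigr).
\]
Apply Lemma~\ref{lem:borell} to $\pm u$ with $\sigma^2=u^\top\wh A_{\tau,\theta}u\ge1/d$. Under every $\pi_{\tau,\theta}$, for $\bar X=X-m_{\tau,\theta}$ and $z\in\R^d$, we get
\begin{align}
\E[e^{\langle z,\bar X\rangle}]&\le e^2\quad\text{if }\rho(\tau)^2z^\top\wh A_{\tau,\theta}z\le1,\label{eq:mgf}\\
\E[\langle z,\bar X\rangle^4]&\lesssim\rho(\tau)^4(z^\top\wh A_{\tau,\theta}z)^2.\label{eq:fourth}
\end{align}
The second bound follows from the first by scaling and $y^4\le24(e^y+e^{-y})$.

\subsection{Small tilts}

\begin{lemma}\label{lem:small}
If the following conditions hold
\begin{itemize}
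\item $p_0$ has mean $0$ and covariance $\Sigma$, and $\tau\tr[\Sigma]\le1$.
\item $\|\theta\|_2\le1/(4\rho(\tau)\|\wh\Sigma\|^{1/2})$.
\end{itemize}
Then $\psi_\tau\ge-1/2$ everywhere, $\psi_\tau(\theta)\le3$, and $A_{\tau,\theta}\preceq C\rho(\tau)^2\wh\Sigma$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\psi_\tau\ge-\tau\tr[\Sigma]/2$. In particular $\pi_{\tau,0}\le2p_0$. Thus the second moment matrix of $\pi_{\tau,0}$ is at most $2\Sigma$, which gives $\wh A_{\tau,0}\preceq2\wh\Sigma$ and $|\langle\theta,m_{\tau,0}\rangle|\le1$.

Take expectations under $\pi_{\tau,0}$. Eq.~\eqref{eq:mgf} applies to both $\theta$ and $2\theta$. Since $\psi_\tau(0)\le0$,
\[
\psi_\tau(\theta)=\psi_\tau(0)+\langle\theta,m_{\tau,0}\rangle+\log\E[e^{\langle\theta,\bar X\rangle}]\le3.
\]
For any $z$, we also have
\[
z^\top A_{\tau,\theta}z\le\E[\langle z,\bar X\rangle^2e^{\langle\theta,\bar X\rangle}]
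\le\E[\langle z,\bar X\rangle^4]^{1/2}\,\E[e^{2\langle\theta,\bar X\rangle}]^{1/2}
\lesssim\rho(\tau)^2z^\top\wh\Sigma z,
\]
where the first step uses $\E[e^{\langle\theta,\bar X\rangle}]\ge1$, the second is Cauchy--Schwarz, and the third uses Eqs.~\eqref{eq:mgf} and~\eqref{eq:fourth}.
\end{proof}

\section{Isoperimetry at Large Noise}\label{app:large}

\subsection{Convexity across noise levels}

Since $p_0$ is positive, $\psi_\tau$ has a positive definite Hessian and grows superlinearly. So $\nabla\psi_\tau$ is a diffeomorphism of $\R^d$. Define the smooth function
\[
J_\tau(m):=\sup_\theta\{\langle\theta,m\rangle-\psi_\tau(\theta)\}-\frac\tau2\|m\|_2^2.
\]
If $m=m_{\tau,\theta}$, the envelope theorem and Lemma~\ref{lem:cov} give
\begin{align}\label{eq:J}
\nabla J_\tau(m)=\theta-\tau m,\qquad\partial_\tau J_\tau(m)=\tfrac12\tr[A_{\tau,\theta}]\in\Bigl[0,\frac{dK}{2\tau}\Bigr].
\end{align}
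Difference quotients of a convex function increase with the step length. Those of $J$ nearly do, provided that the noise grows with the step.

\begin{lemma}\label{lem:slopes}
For $m\in\R^d$ and a unit vector $u$, let $Q_{m,u}(\tau,\ell):=(J_\tau(m+\ell u)-J_\tau(m))/\ell$. For all $\tau,\ell>0$ and integers $n\ge0$,
\[
Q_{m,u}(\tau,\ell)\ge\langle\nabla J_\tau(m),u\rangle-\frac{\tau\ell}2,\qquad
Q_{m,u}(4^{-n}\tau,2^n\ell)\ge Q_{m,u}(\tau,\ell)-\tau\ell-\frac{dK}\ell.
\]
\end{lemma}

\begin{proof}
The function $\ell\mapsto J_\tau(m+\ell u)+\tau\ell^2/2$ is convex. This gives the first claim, and also $Q_{m,u}(\tau,2\ell)\ge Q_{m,u}(\tau,\ell)-\tau\ell/2$. By Eq.~\eqref{eq:J}, $0\le J_\tau-J_{\tau/4}\le dK$. Hence
\[
Q_{m,u}(\tau/4,2\ell)\ge Q_{m,u}(\tau,\ell)-\frac{\tau\ell}2-\frac{dK}{2\ell}.
\]
Both errors halve at each iteration, and summing them proves the second claim.
\end{proof}

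\subsection{A Cheeger inequality for all sets}

The next lemma needs no moment assumption. Its last step is an $L^1$ form of the Lyapunov argument of~\cite{bbcg08}.

\begin{lemma}\label{lem:drift}
If the following conditions hold
\begin{itemize}
\item $\tau>0$, $\beta\ge0$, and $\kappa:=\sqrt{dK\tau}$.
\item $\psi_\tau\ge-\beta$ everywhere.
\item $\psi_\tau(\theta)\le\beta$ and $A_{\tau,\theta}\preceq I/(2\tau)$ whenever $\|\theta\|_2\le(9+2\beta)\kappa$.
\end{itemize}
Then $h(q_{1/\tau})\gtrsim\sqrt\tau$.
\end{lemma}

\begin{proof}
Write $q=q_{1/\tau}=e^{-V}$ and $r:=\kappa/\tau$, so that $\kappa r=dK\ge1$.

{\bf Step 1: the slope of $J_\tau$.} Let $\|m\|_2\ge r$. Write $m=2^n\ell u$, with $u$ a unit vector, $n\ge0$ and $\ell\in[r,2r)$. Testing the supremum that defines $J_\tau(\ell u)$ with $\theta=(9+2\beta)\kappa u$, and using $J_\tau(0)\le\beta$, gives
\[
Q_{0,u}(\tau,\ell)\ge(9+2\beta)\kappa-\frac{2\beta}\ell-\frac{\tau\ell}2\ge8\kappa.
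\]
Note that $\tau\ell+dK/\ell\le3\kappa$. We can show
\[
5\kappa\le Q_{0,u}(4^{-n}\tau,2^n\ell)=-Q_{m,-u}(4^{-n}\tau,2^n\ell)\le\langle\nabla J_\tau(m),u\rangle+4\kappa,
\]
where the first step is Lemma~\ref{lem:slopes} at $0$, the second reverses the same segment, and the third is both parts of Lemma~\ref{lem:slopes} at $m$. Hence $\langle\nabla J_\tau(m),m\rangle\ge\kappa\|m\|_2$.

{\bf Step 2: the slope of $V$.} Let $\|y\|_2\ge2r$ and $m=m_{\tau,\tau y}$. By Eqs.~\eqref{eq:tweedie} and~\eqref{eq:J}, $\nabla V(y)=\tau(y-m)=\nabla J_\tau(m)$. If $\|m\|_2<r$, then
\[
\langle\nabla V(y),y\rangle\ge\tau(\|y\|_2-r)\|y\|_2\ge\kappa\|y\|_2.
\]
Otherwise Step 1 applies and also gives $\|\nabla V(y)\|_2\ge\kappa$, so
\[
\langle\nabla V(y),y\rangle=\langle\nabla V(y),m\rangle+\|\nabla V(y)\|_2\|y-m\|_2\ge\kappa\|y\|_2.
\]
Since $d/(2r)\le\kappa/2$, in both cases $\mathrm{div}(q(y)y/\|y\|_2)\le-\kappa q(y)/2$. Integration by parts shows that every bounded Lipschitz $g\ge0$ that vanishes on $\{\|y\|_2\le2r\}$ satisfies
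\begin{align}\label{eq:hardy}
\E_q[g]\le\frac2\kappa\E_q\|\nabla g\|_2.
\end{align}
Here we first take $g$ with compact support and then remove an outer cutoff.

{\bf Step 3: the central ball.} On $B=\{\|y\|_2\le4r\}$ we have $\|\tau y\|_2\le4\kappa$, so $\nabla^2V\succeq\tau I/2$ by Eq.~\eqref{eq:tweedie}. Let $f$ be bounded and Lipschitz. Facts~\ref{fac:cheeger} and~\ref{fac:gauss} give a constant $a$ with
\[
\E_q[|f-a|\mathbf 1_B]\lesssim\tau^{-1/2}\E_q\|\nabla f\|_2.
\]
Let $\chi$ be the radial cutoff that rises linearly from $0$ at radius $2r$ to $1$ at radius $4r$. Eq.~\eqref{eq:hardy} with $g=\chi|f-a|$ gives
\[
\E_q[|f-a|\mathbf 1_{B^c}]\le\frac2\kappa\E_q\|\nabla f\|_2+\frac1{\kappa r}\E_q[|f-a|\mathbf 1_B].
\]
Add the two bounds, and use $\kappa\ge\sqrt\tau$, $\kappa r\ge1$ and Fact~\ref{fac:cheeger}.
\end{proof}

\begin{lemma}\label{lem:finite}
We have $h(p_0)>0$. In particular, $p_0$ has a finite covariance matrix.
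\end{lemma}

\begin{proof}
For $\tau\le1$ and any $\theta$,
\[
e^{\psi_\tau(\theta)}\ge e^{-1/2}p_0(\{\|x\|_2\le1,\ \langle\theta,x\rangle\ge0\}).
\]
The mass of a half-ball is positive and depends continuously on its direction. So there is $\beta\ge1$ with $\psi_\tau\ge-\beta$ for all $\tau\le1$.

Now write $\theta=\sqrt\tau z$ with $\|z\|_2\le(9+2\beta)\sqrt{dK}$. The functions $e^{\langle z,y\rangle-\|y\|_2^2/2}$ and $\|y\|_2^2e^{\langle z,y\rangle-\|y\|_2^2/2}$ are bounded in $y$ and continuous at $y=0$, uniformly in such $z$. Evaluate them at $y=\sqrt\tau X$. Bounded convergence gives $\psi_\tau(\theta)\to0$ and $\tau\tr[A_{\tau,\theta}]\to0$ as $\tau\to0$, uniformly in $z$. Thus Lemma~\ref{lem:drift} applies for some $\tau>0$. Lemma~\ref{lem:flow} gives $h(p_0)>0$, and Fact~\ref{fac:cheeger} gives exponential tails.
\end{proof}

Translating $p_0$ translates each $p_t$ and preserves Assumption~\ref{ass}. We may therefore assume from now on that $p_0$ has mean $0$.

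\begin{lemma}\label{lem:large}
There is an absolute constant $C_1$ such that $C_1K\rho(\tau)^2\tau D\le1$ implies $h(q_{1/\tau})\gtrsim\sqrt\tau$.
\end{lemma}

\begin{proof}
We have $d\|\wh\Sigma\|=D\ge\tr[\Sigma]$. For large $C_1$, Lemma~\ref{lem:small} therefore covers all $\|\theta\|_2\le15\sqrt{dK\tau}$, and its covariance bound is at most $I/(2\tau)$. Apply Lemma~\ref{lem:drift} with $\beta=3$.
\end{proof}

\section{Isoperimetry at Moderate Noise}\label{app:moderate}

\subsection{Conservation of variance}

Steps 2 and 3 below follow~\cite{lv17}, with Eq.~\eqref{eq:fourth} in place of log-concavity.

\begin{lemma}\label{lem:variance}
If the following conditions hold
\begin{itemize}
\item $P\in(0,1/2]$ and $\Lambda:=\log(e/P)$.
\item $N:=dF\Lambda$.
\end{itemize}
Then there is $s\le F\Lambda\exp(C_L\sqrt{\log(2N)})$ such that every Borel $g:\R^d\to[0,1]$ satisfies
\[
\Var[g(X)]\le CK\,\E[\Var[g(X)\mid Y_s]]+P/4.
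\]
\end{lemma}

\begin{proof}
Let $\gamma\in(0,1/2)$ be a small constant, depending only on $L$, to be fixed at the end. Put $\tau_0:=\gamma N^{-4}$ and $\rho:=\rho(\tau_0)$. The definition of $\rho$ gives $\rho^2\le C_L(d/\tau_0)^{1/10}$. So, for small $\gamma$,
\begin{align}\label{eq:tau0}
\tau_0\rho^2N^2\le\sqrt\gamma.
\end{align}
Let $\theta_\tau$ be $\tau X$ plus an independent standard Brownian motion, with $X\sim p_0$. Then $(X,\theta_\tau/\tau)$ has the law of $(X,Y_{1/\tau})$, and Fact~\ref{fac:sl} applies after time $\tau_0$. Let $U_\tau\in[0,1/4]$ be the variance of $g$ under $\pi_{\tau,\theta_\tau}$. By Cauchy--Schwarz,
\begin{align}\label{eq:cs}
\|\E_\tau[g\bar X]\|_2^2\le\|A_\tau\|\,U_\tau.
\end{align}

{\bf Step 1: the state at time $\tau_0$.} Since $D\le dF\le N$, Eq.~\eqref{eq:tau0} lets us apply Lemma~\ref{lem:large}. So $h(q_{1/\tau_0})\gtrsim\sqrt{\tau_0}$ and $C_{\rm P}(q_{1/\tau_0})\lesssim1/\tau_0$.

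The function $y\mapsto\E[g(X)\mid Y_{1/\tau_0}=y]$ has gradient $\tau_0\E_{\tau_0}[g\bar X]$. By Eq.~\eqref{eq:cs} and Lemma~\ref{lem:cov}, the squared norm of this gradient is at most $K\tau_0U_{\tau_0}$. The law of total variance and the Poincar\'e inequality give
\begin{align}\label{eq:start}
\Var[g(X)]\lesssim K\,\E[U_{\tau_0}].
\end{align}

Since $\tau_0\tr[\Sigma]\le1$, the median of $\|\theta_{\tau_0}\|_2/\sqrt{\tau_0}$ is at most $2\sqrt d$. By Fact~\ref{fac:cheeger}, this variable exceeds its median by more than $y$ with probability at most $e^{-cy}$. By Eq.~\eqref{eq:tau0}, $1/(4\rho\sqrt{F\tau_0})\ge d\Lambda/(4\gamma^{1/4})$.Consequently $\|\theta_{\tau_0}\|_2\le1/(4\rho\sqrt F)$, except with probability $\exp(-c\Lambda/\gamma^{1/4})$. We have $\|\wh\Sigma\|\le\|\wh\Sigma\|_F\le F$. On this event, Lemma~\ref{lem:small} therefore gives
\[
\|\wh A_{\tau_0}\|_F\le H/2,\qquad H:=C\rho^2F.
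\]

{\bf Step 2: growth of the covariance.} Put $\Gamma_\tau:=\|\wh A_\tau\|_F^2$. Let $\bar X'$ be an independent copy of $\bar X$ under the current posterior. Fact~\ref{fac:sl} and It\^o's formula give
\[
\d\Gamma_\tau=2\bigl\langle\E_\tau[(\bar X^\top\wh A_\tau\bar X)\bar X],\d w_\tau\bigr\rangle
+\bigl(\E_\tau[\langle\bar X,\bar X'\rangle^3]-2\tr[\wh A_\tau A_\tau^2]\bigr)\d\tau.
\]
Let $(\lambda_i,u_i)$ be the eigenpairs of $\wh A_\tau$. For $\tau\ge\tau_0$, the triangle inequality and Eq.~\eqref{eq:fourth} give
\[
\E_\tau[(\bar X^\top\wh A_\tau\bar X)^2]^{1/2}\le\sum_i\lambda_i\E_\tau[\langle u_i,\bar X\rangle^4]^{1/2}\lesssim\rho^2\Gamma_\tau.
\]
It follows that
\begin{align*}
\E_\tau[|\langle\bar X,\bar X'\rangle|^3]&\lesssim\rho^3\E_\tau[(\bar X'^\top\wh A_\tau\bar X')^{3/2}]\lesssim\rho^6\Gamma_\tau^{3/2},\\
\|\E_\tau[(\bar X^\top\wh A_\tau\bar X)\bar X]\|_2&\lesssim\|A_\tau\|^{1/2}\rho^2\Gamma_\tau\le\rho^2\Gamma_\tau^{5/4},
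\end{align*}
where the first line applies Eq.~\eqref{eq:fourth} conditionally on $\bar X'$, and the second uses Cauchy--Schwarz.

Define
\[
\tau_1:=\tau_0+\frac\gamma{\rho^6H\Lambda},\qquad\tau_*:=\inf\{\tau\ge\tau_0:\Gamma_\tau\ge H^2\}.
\]
Up to time $\min\{\tau_1,\tau_*\}$, the accumulated drift of $\Gamma$ is at most $C\gamma H^2\le H^2/4$, and its quadratic variation is at most $C\gamma H^4/\Lambda$. If $\Gamma_{\tau_0}\le H^2/4$, then reaching $H^2$ requires a martingale increment of at least $H^2/2$. By the exponential martingale inequality, this has probability at most $\exp(-c\Lambda/\gamma)$. Together with Step 1,
\begin{align}\label{eq:stop}
\Pr[\tau_*\le\tau_1]\le2\exp(-c\Lambda/\gamma^{1/4}).
\end{align}

{\bf Step 3: decay of the variance.} By Fact~\ref{fac:sl}, the drift of $U_\tau$ is $-\|\E_\tau[g\bar X]\|_2^2$. Before $\tau_*$ this is at least $-HU_\tau$, by Eq.~\eqref{eq:cs}. Since $e^{H(\tau_1-\tau_0)}\le2$, optional stopping gives
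\[
\E[U_{\tau_0}]\le2\E[U_{\min\{\tau_1,\tau_*\}}]\le2\E[U_{\tau_1}]+\tfrac12\Pr[\tau_*\le\tau_1].
\]
By Eqs.~\eqref{eq:start} and~\eqref{eq:stop},
\[
\Var[g(X)]\le CK\,\E[U_{\tau_1}]+CK\exp(-c\Lambda/\gamma^{1/4}).
\]
We have $e^{-a\Lambda}\le e^{-a}P$ for $a\ge1$. So a sufficiently small $\gamma=\gamma(L)$ makes the last term at most $P/4$. Finally, take $s=1/\tau_1\lesssim\rho^8F\Lambda/\gamma$, and note that $\log\rho\le C_L\sqrt{\log(2N)}$.
\end{proof}

\subsection{From variance to boundary measure}

\begin{lemma}\label{lem:moderate}
Let $P$ and $s$ be as in Lemma~\ref{lem:variance}. Every Borel set $S$ with $\min\{q_s(S),1-q_s(S)\}=P$ satisfies $q_s^+(S)\gtrsim P/(K\sqrt s)$.
\end{lemma}

\begin{proof}
Put $g(x):=\Pr[x+\sqrt sZ\in S]$ and $a:=\E[g(X)(1-g(X))]$. Conditional expectation minimizes the mean squared error, so
\[
\E[\Var[g(X)\mid Y_s]]\le\E[(g(X)-\mathbf 1_S(Y_s))^2]=a.
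\]
We can then show
\[
P/2\le\Var[\mathbf 1_S(Y_s)]=a+\Var[g(X)]\le(1+CK)a+P/4,
\]
where the second step conditions on $X$, and the third is Lemma~\ref{lem:variance}. Thus $a\gtrsim P/K$.

The density $q_s$ is the mixture of $\mathcal N(x,sI)$ over $x\sim p_0$. Fatou's lemma and Fact~\ref{fac:gauss} give
\[
q_s^+(S)\ge\frac1{2\sqrt s}\E[\min\{g(X),1-g(X)\}]\ge\frac a{2\sqrt s}.\qedhere
\]
\end{proof}

\section{Putting It All Together}\label{app:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:finite} shows that $\Sigma$ is finite. It suffices to prove the stated inequality separately with $R=D$ and with $R=F\log(e/P)$.

For $R=D$, take $s=De^x$ with $x\ge0$. Then $\log\rho(1/s)\le C_L(\sqrt{\log(2dD)}+\sqrt x)$. So Lemma~\ref{lem:large} applies with $\tau=1/s$ when $x$ is a sufficiently large multiple of $\sqrt{\log(2dD)}$, where the multiple depends only on $L$. For $R=F\log(e/P)$, take $s$ from Lemma~\ref{lem:variance} and apply Lemma~\ref{lem:moderate}.

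In both cases $1+s\le R\exp(C_L\sqrt{\log(2dR)})$, and the set $S'$ of Lemma~\ref{lem:flow} satisfies $q_s^+(S')\gtrsim P/(K\sqrt s)$. Therefore
\[
p_0^+(S)\ge(1+s)^{-L/2}q_s^+(S')\gtrsim\frac PK(1+s)^{-(L+1)/2}.
\]
Enlarging $C_L$ absorbs the remaining constants.
\end{proof}

\section{The Gaussian Mixture Case}\label{app:mixture}

In this section, constants may also depend on a fixed parameter $\alpha>0$.

\subsection{A one-dimensional variance bound}

\begin{lemma}\label{lem:oned}
If the following conditions hold
\begin{itemize}
\item $r_n>0$, and $U_n$ is smooth on $[-r_n,r_n]$ with $\sup|U_n''-1|\to0$.
\item $z_n$ has density proportional to $|z|^\alpha e^{-U_n(z)}$ on $[-r_n,r_n]$.
\end{itemize}
Then $\limsup_n\Var[z_n]\le\alpha+1$.
\end{lemma}

\begin{proof}
If $r_n\le1$, the variance is at most $1$. Otherwise normalize $U_n(0)=0$, and reflect so that $b_n:=-U_n'(0)\ge0$. It suffices to treat subsequences with $r_n\to r\in[1,\infty]$ and $b_n\to b\in[0,\infty]$. For large $n$,
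\begin{align}\label{eq:U}
z^2/4-b_nz\le U_n(z)\le z^2-b_nz.
\end{align}

Suppose that $b<\infty$. By dominated convergence, the variance tends to that of the density $f(z)\propto|z|^\alpha e^{-(z-b)^2/2}$ on $[-r,r]$. Let $m$ be its mean. Since $f(z)\ge f(-z)$ for $z>0$, both $m$ and $\E_f[1/z]$ are nonnegative. The boundary terms in the integral of $((z-m)f(z))'$ are nonnegative, so
\[
\Var_f[z]=\E_f[(z-m)(z-b)]\le1+\alpha-\alpha m\,\E_f[1/z]\le1+\alpha.
\]

Suppose that $b=\infty$. On $(0,r_n]$, the negative log-density has second derivative at least $1-o(1)$. Let $a_n$ be its minimizer there. Integration by parts gives $\E[(z_n-a_n)^2\mid z_n>0]\le1+o(1)$. Optimality gives $\alpha/a_n\ge U_n'(a_n)\ge a_n/2-b_n$, so $a_n\lesssim b_n$.

By Eq.~\eqref{eq:U}, the unnormalized mass of $[1/2,1]$ is $\gtrsim e^{b_n/2}$, while the unnormalized integral of $1+z^2$ over $z<0$ is $O(1)$. So negative values contribute $O(b_n^2e^{-b_n/2})=o(1)$ to $\E[(z_n-a_n)^2]$. Hence $\Var[z_n]\le1+o(1)$.
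\end{proof}

\subsection{Lipschitz constant and boundary measure of the mixture}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Fix $\alpha\in(0,(L-1)/2)$ with $(\alpha+1)/2>(L+1)/4-\eta$, and put $\delta:=1/\log d$. Let $\zeta$ have density proportional to $|\zeta|^\alpha$ on $[-1,1]$. Divide this interval into $d$ equal cells, and let $\tilde\zeta$ be the midpoint of the cell containing $\zeta$. Define $p_0$ as the law of
\[
X=\sqrt{1+\delta\tilde\zeta}\;Z,
\]
with $Z\sim\mathcal N(0,I)$ independent of $\zeta$. This is a mixture of $d$ spherical Gaussians. It is isotropic because $\E[\tilde\zeta]=0$.

{\bf Step 1: the Hessian.} Fix $t\ge0$ and $x\in\R^d$. Put
\[
\epsilon:=\sqrt{2/d},\qquad r:=\delta e^{-2t}/\epsilon,\qquad z:=r\zeta,\qquad\tilde z:=r\tilde\zeta,
\]
and define $b$ by $\|x\|_2^2=d(1+\epsilon b)$. Then $p_t$ is the mixture of $\mathcal N(0,vI)$ with $v=1+\epsilon\tilde z\in[1-\delta,1+\delta]$. The likelihood of $x$ is proportional to $e^{-U(\tilde z)}$, where
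\[
U(z)=\frac d2\log(1+\epsilon z)+\frac{\|x\|_2^2}{2(1+\epsilon z)},\qquad U'(z)=\frac{z-b}{(1+\epsilon z)^2}.
\]
Differentiating the mixture gives
\[
\nabla^2\log p_t(x)=-\E[1/v\mid x]\,I+\Var[1/v\mid x]\,xx^\top.
\]
Its smallest eigenvalue is at least $-1/(1-\delta)$, which exceeds $-L$ for large $d$. Its largest eigenvalue is at most
\[
-\frac1{1+\delta}+\frac{2(1+\epsilon b)\Var[\tilde z\mid x]}{(1-\delta)^4}.
\]
Since $2\alpha+1<L$, the scores are $L$-Lipschitz for large $d$ once we show that, uniformly in $t$ and $x$,
\begin{align}\label{eq:postvar}
(1+\epsilon b)\Var[\tilde z\mid x]\le\alpha+1+o(1).
\end{align}

{\bf Step 2: proof of Eq.~\eqref{eq:postvar}.} First suppose that $\epsilon|b|\ge\sqrt\delta$. Then $r\le\sqrt\delta|b|$. So on $[-r,r]$, the derivative $U'$ has the sign of $-b$ and magnitude at least $|b|/2$. Let $z_*$ be the extreme value of $\tilde z$ with the sign of $b$. No value has a larger prior weight, and hence
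\[
\Pr[|\tilde z-z_*|\ge y\mid x]\le d\,e^{-|b|y/2}.
\]
This gives $\Var[\tilde z\mid x]\lesssim\log^2d/b^2$. The left side of Eq.~\eqref{eq:postvar} is then $O(\epsilon^2\log^2d/\delta)=o(1)$.

Now suppose that $\epsilon|b|<\sqrt\delta$. On $[-r,r]$ we have $U''=1+O(\sqrt\delta)$ and $|U'|\lesssim\sqrt\delta/\epsilon$. Also $|z-\tilde z|\le r/d\le\delta\epsilon$, so $|U(z)-U(\tilde z)|=o(1)$. The posterior density of $z$ is therefore within a factor $1+o(1)$ of the density proportional to $|z|^\alpha e^{-U(z)}$ on $[-r,r]$. Lemma~\ref{lem:oned} applies along every sequence of such $t$ and $x$. It gives $\Var[z\mid x]\le\alpha+1+o(1)$ uniformly. Replacing $z$ by $\tilde z$ changes the standard deviation by at most $\delta\epsilon$, and Eq.~\eqref{eq:postvar} follows.

{\bf Step 3: the cut.} Since $\delta\sqrt d\to\infty$, the variable $(\|X\|_2-\sqrt d)/(\delta\sqrt d)$ converges in distribution to $\zeta/2$. Thus $p_0(S)\to1/2$. Testing the Poincar\'e inequality with $\|x\|_2$ gives $C_{\rm P}(p_0)\ge\Var[\|X\|_2]\gtrsim\delta^2d$, which exceeds $d^{1-\eta}$ for large $d$.

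The density of $\|Z\|_2$ is $1$-strongly log-concave with mode $\sqrt{d-1}$, and it is bounded by an absolute constant. Its value at $y$ is therefore $\lesssim e^{-(y-\sqrt d)^2/4}$. The boundary measure of $S$ is the density of $\|X\|_2$ at $\sqrt d$. We can show
\[
p_0^+(S)\lesssim\E[e^{-cd\delta^2\tilde\zeta^2}]\lesssim\E[e^{-cd\delta^2\zeta^2/2}]\lesssim(\delta\sqrt d)^{-(\alpha+1)},
\]
where the first step conditions on $\tilde\zeta$, the second uses $|\zeta-\tilde\zeta|\le1/d$, and the third integrates against $|\zeta|^\alpha$. By the choice of $\alpha$, this gives $p_0^+(S)\le d^{-(L+1)/4+\eta}$ for large $d$.
\end{proof}

\section{More Calculation for Application}\label{app:application}

\begin{proof}[Proof of Corollary~\ref{cor:langevin}]
Put $P:=\epsilon^2/(4W^2)$ and $h:=R^{-(L+1)/2}\exp(-C_L\sqrt{\log(2dR)})$, with $C_L$ from Theorem~\ref{thm:main}. That theorem gives $p_0^+(S)\ge h\,(p_0(S)-P)$ whenever $p_0(S)\le1/2$.

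Let $f$ be locally Lipschitz with values in $[0,W]$. Let $g$ be the positive or the negative part of $f$ minus its median. The co-area inequality for $g^2$ and Cauchy--Schwarz give
\[
h(\E[g^2]-PW^2)\le2\,\E[g^2]^{1/2}\,(\E\|\nabla g\|_2^2)^{1/2},
\]
so $\E[g^2]\le2PW^2+4h^{-2}\E\|\nabla g\|_2^2$. Adding the bounds for the two parts yields
\[
\Var_{p_0}[f]\le\epsilon^2+4h^{-2}\E_{p_0}\|\nabla f\|_2^2.
\]

The Langevin semigroup is Markov and reversible with respect to $p_0$. So $f_T=\nu_T/p_0$ stays in $[0,W]$, and
\[
\frac{\d}{\d T}\Var_{p_0}[f_T]=-2\,\E_{p_0}\|\nabla f_T\|_2^2\le-\frac{h^2}2\bigl(\Var_{p_0}[f_T]-\epsilon^2\bigr).
\]
Since $\Var_{p_0}[f_0]\le W$, we get $\Var_{p_0}[f_T]\le2\epsilon^2$ for $T\ge2h^{-2}\log(W/\epsilon^2)$. Finally, $\mathrm{TV}(\nu_T,p_0)\le\frac12\Var_{p_0}[f_T]^{1/2}\le\epsilon$.
\end{proof}

\end{document}
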